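\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\len}{\operatorname{len}}

\begin{document}
\title{On the dependence of upcrossing limits on the normalized levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Two sequences of high levels with the same limiting mean number of upcrossings can give different compound Poisson limits for the upcrossings of one stationary sequence. We determine how frequent the exceedances must be for this to happen, for $d$-dimensional sequences satisfying condition $\Delta$ at all normalized levels and for limits with positive marginal intensities.

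Suppose that the probabilities that the marginal maxima stay below the levels converge at a rate $\eps(n)$, with $\eps(t)$ nonincreasing and $t\eps(t)$ nondecreasing, and put $R(n)=\int_n^\infty s^{-2}\eps(s)^{-1}ds$. Two different limits force $R$ to be finite and the exceedance probabilities to be at least of order $R(n)$.

Conversely, let $R$ be finite and allow exceedance probabilities larger than $R(n)$ by any factor tending to infinity. Then a single strongly mixing sequence has every limit that is compatible with the mean number of upcrossings and with the dependence between its maxima.

For $d=1$ and a fixed upcrossings index the exact constant is found. It is proportional to the length of the shortest path through the set of limits.

\section{Introduction}

Consider a stationary sequence $\bX=\{(X_{n,1},\ldots,X_{n,d})\}_{n\ge1}$, with marginal distribution functions $F_j$ and maxima $M_{n,j}=\max_{i\le n}X_{i,j}$, and write
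$$U_j(x)=P(X_{1,j}\le x<X_{2,j}).$$
The upcrossings of levels $\bu=\{(u_{n,1},\ldots,u_{n,d})\}_{n\ge1}$ are recorded by the vector $\bS_n$ of point processes on $[0,1]$ with components
$$S_{n,j}=\sum_{i=1}^n\ind\{X_{i,j}\le u_{n,j}<X_{i+1,j}\}\,\delta_{i/n},\qquad j=1,\ldots,d.$$
The subscript $j$ is dropped when only one margin is involved.

\begin{defi}
For $\bnu\in(0,\infty)^d$, the levels $\bu$ are $\bnu$-normalized if $nU_j(u_{n,j})\to\nu_j$ and $F_j(u_{n,j})\to1$ for every $j$. Condition $\Delta(\bu)$ holds if, for some $l_n=o(n)$,
$$\sup|P(A\cap B)-P(A)P(B)|\to0.$$
The supremum is over $1\le k\le n-l_n$ and events $A$, $B$ determined by the indicators $\ind\{X_{i,j}\le u_{n,j}\}$ with $1\le i\le k$ and with $k+l_n\le i\le n$, respectively.
\end{defi}

Condition $\Delta$ is due to Hsing {\it et al.} (1988) and, for vectors, to Nandagopalan (1990). As in Proposition 2.3 of Viseu {\it et al.} (2010), {\it we assume throughout that $\Delta(\bu)$ holds for all normalized levels $\bu$}. Every strongly mixing sequence has this property.

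Ferreira (2006) showed for $d=1$ that limits of $S_n$ are compound Poisson, and introduced the upcrossings index $\eta$, the ratio of their intensity to $\nu$. Viseu {\it et al.} (2010) developed the multivariate theory. Since $U_j$ need not be monotone, two sequences of $\bnu$-normalized levels need not be close to each other. In their Section 2 those authors therefore suppose that the limit is the same for all of them. They verify this for two sequences of levels for which $n(1-F_j(u_{n,j}))$ also converges, to the same finite value for both. Here we ask how far that requirement can be relaxed.

A compound Poisson process with intensity $\alpha$ and multiplicity distribution $\Pi$ is identified with the finite measure $\Lambda=\alpha\Pi$ on $\N_0^d\setminus\{\mathbf 0\}$. Its marginal intensities are $\alpha_j=\Lambda(y_j>0)$.

\begin{defi}
A measure $\Lambda$ with $\alpha_1,\ldots,\alpha_d>0$ is a $\bnu$-limit of $\bX$, attained by $\bu$, if $\bu$ is $\bnu$-normalized and the whole sequence $\bS_n$ converges in distribution to the corresponding process.

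A rate is a nonincreasing function $\eps:(0,\infty)\to(0,\infty)$ which tends to $0$ and for which $t\eps(t)$ is nondecreasing. The limit is attained with rate $\eps$ if
$$\left|e^{\alpha_j}P(M_{n,j}\le u_{n,j})-1\right|\le(1+o(1))\,\eps(n),\qquad j=1,\ldots,d.$$
\end{defi}

Every $\bnu$-limit is attained with some rate. The rate concerns the marginal maxima only; no speed of convergence is required of the multiplicities or of the mixing coefficients. Given $\eps$, put
\begin{equation}\label{kappa}
R(t)=\int_t^\infty\frac{ds}{s^2\eps(s)},\qquad
\kappa(\bu)=\liminf_{n\to\infty}\frac{1}{R(n)}\sum_{j=1}^dP(X_{1,j}>u_{n,j}),
\end{equation}
with $\kappa(\bu)=0$ if $R=\infty$. For limits attained with rate $\eps$ we find three regimes.

\begin{itemize}
\item If $\kappa(\bu)=0$, the limit is unique (Proposition \ref{unique}).
\item If $\kappa(\bu)<\infty$, the limits with the same marginal intensities as that of $\bu$ form a set of box dimension at most $d$. For $d=1$ this set $K$ satisfies $\eta\nu^2\len(K)\le\kappa(\bu)$, where $\len(K)$ is a travelling salesman length in total variation (Proposition \ref{size}). When $R<\infty$, every nonempty closed $K$ occurs, with equality (Proposition \ref{exact}).
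\item If $R<\infty$ and the ratio in (\ref{kappa}) may tend to infinity, however slowly, one strongly mixing sequence has all admissible limits, each with rate a constant multiple of $\eps$ (Proposition \ref{universal}).
\end{itemize}

Two consequences are simple to state. The limit is unique if the mean number of exceedances is bounded along a subsequence. It is also unique among those attained with rate $O(\log n/n)$, whatever the number of exceedances. The first statement fails if ``bounded'' is replaced by any bound tending to infinity, and the second fails for $(\log n)^{1+\delta}/n$, $\delta>0$.

The closest earlier constructions known to us concern exceedances. Smith (1988) gave a regenerative sequence in which part of the mean cluster size is lost in the limit. Borovkov and Novak (2010) obtained any prescribed multiplicity distribution, with a different sequence for each distribution. We use regenerative sequences too, but all the limits come from one sequence and one value of $\bnu$, with no passage to subsequences. Unbounded mean numbers of exceedances correspond to extremal index zero, which occurs in standard models such as heavy-tailed queues (Asmussen (1998), Doukhan {\it et al.} (2015)).

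Section 2 compares maxima and upcrossings at nearby levels. The lower bounds are proved in Section 3. Section 4 constructs the sequence with all admissible limits, and Section 5 shows that the constant for $d=1$ is exact. Section 6 gives two examples, the first being a Markov chain observed with uniform noise.

\section{Maxima and upcrossings at nearby levels}

The definition of a rate gives, for $c\ge1$,
\begin{equation}\label{reg}
\frac{\eps(t)}{c}\le\eps(ct)\le\eps(t),\qquad \frac{R(t)}{c}\le R(ct)\le R(t),\qquad tR(t)\ge\frac1{\eps(t)}.
\end{equation}
In particular $tR(t)\to\infty$, and $t\eps(t)\to\infty$ if $R<\infty$. For a constant $C>0$, to be chosen in each argument, we write
$$n'=n+\lceil Cn\eps(n)\rceil .$$
Then $n'\sim n$ and $\eps(n')\sim\eps(n)$.

Part (i) of the first lemma is a standard consequence of mixing; compare Theorem 2.3 of Doukhan {\it et al.} (2015). Part (ii) is on the much finer scale $\eps(n)$, where convexity takes the place of a mixing rate.

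\begin{lema}\label{max}
Let $\bu$ attain a $\bnu$-limit with rate $\eps$. Fix a margin, with intensity $\alpha$.
\begin{enumerate}
\item[\bf(i)] If $m_n/n\to c\in(0,\infty)$, then $P(M_{m_n}\le u_n)\to e^{-c\alpha}$.
\item[\bf(ii)] $e^{\alpha}P(M_n\le u_{n'})\ge1+(C\alpha-1-o(1))\,\eps(n)$.
\end{enumerate}
\end{lema}

\begin{proof}
{\bf(i)} Outside $\{X_1>u_n\}$, the event $\{M_m\le u_n\}$ means that there is no upcrossing at times $1,\ldots,m-1$. This proves the claim for $c<1$.

For $c\ge1$ take an integer $k>c$. The levels $\{\bu_{\lceil m/k\rceil}\}_{m\ge1}$ are $k\bnu$-normalized, and at $m=kn$ they equal $\bu_n$. Split $\{1,\ldots,m_n\}$ into $k$ blocks of length $\sim cn/k$, separated by gaps of length $l_{kn}=o(n)$. A gap contains an exceedance with probability at most $P(X_1>u_n)+l_{kn}U(u_n)\to0$. Condition $\Delta$ now gives the limit $(e^{-c\alpha/k})^k$.

{\bf(ii)} By stationarity,
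$$g_n(m)=P(M_m\le u_n)-P(M_{m+1}\le u_n)=P(M_m\le u_n<X_{m+1})$$
is nonincreasing in $m$. Fix $0<\delta<1/2$. For $m\sim n$, the number $g_n(m)$ lies between the averages of $g_n$ over $[(1+\delta)n,(1+2\delta)n]$ and over $[(1-2\delta)n,(1-\delta)n]$. By (i), these averages multiplied by $n$ have limits $\alpha e^{-\alpha}+O(\delta)$. Hence $ng_n(m)\to\alpha e^{-\alpha}$ whenever $m\sim n$. Summing $g_{n'}(m)$ over $n\le m<n'$ yields
$$P(M_n\le u_{n'})-P(M_{n'}\le u_{n'})\ge(\alpha e^{-\alpha}-o(1))\,C\eps(n).$$
It remains to use $e^\alpha P(M_{n'}\le u_{n'})\ge1-(1+o(1))\eps(n)$.
\end{proof}

\begin{lema}\label{sum}
Let $m_0=n$ and $m_{k+1}=m_k'$. If $R=\infty$, then $\sum_{k\ge1}1/m_k=\infty$. Otherwise
$$\sum_{k\ge1}\frac1{m_k}\ge(1-o(1))\frac{R(n)}{C},\qquad n\to\infty.$$
\end{lema}

\begin{proof}
The functions $s\eps(s)$ and $s^2\eps(s)$ are nondecreasing, so
$$\int_{m_k}^{m_{k+1}}\frac{ds}{s^2\eps(s)}\le\frac{Cm_k\eps(m_k)+1}{m_k^2\eps(m_k)}\le\Big(C+\frac1{n\eps(n)}\Big)\frac1{m_k}.$$
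Sum over $k\ge1$ and use (\ref{reg}).
\end{proof}

We measure the distance between limits by $\|\Lambda-\Lambda'\|=\sup_A|\Lambda(A)-\Lambda'(A)|$. For $d=1$ a finer distance is needed. By Fatou's lemma every $\bnu$-limit satisfies
\begin{equation}\label{fatou}
\int y_j\,d\Lambda\le\nu_j,\qquad j=1,\ldots,d.
\end{equation}
When $d=1$ we may therefore define a probability distribution on $\N\cup\{\infty\}$ by
$$p(k)=\frac{\Lambda([k,\infty))}{\nu},\quad k\in\N,\qquad p(\infty)=1-\sum_{k\in\N}p(k).$$
We call $p$ the {\it rank distribution}, since it describes the position of a typical upcrossing within its cluster. Given $\nu$ it determines $\Lambda$, and $p(1)=\alpha/\nu$. Put
$$\rho(p,p')=\frac12\sum_{k\in\N\cup\{\infty\}}|p(k)-p'(k)|,\qquad \bar p(r)=1-\sum_{k\le r}p(k).$$

\begin{lema}\label{dist}
Let $\bu$ and $\bv$ attain $\bnu$-limits $\Lambda$ and $\Lambda'$, and let $D_n=n\sum_j|F_j(u_{n,j})-F_j(v_{n,j})|$. Then $\liminf D_n\ge\|\Lambda-\Lambda'\|$. If $d=1$, then also $\liminf D_n\ge2\nu\rho(p,p')$.
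\end{lema}

\begin{proof}
Changing one digit of a binary string changes the number of occurrences of $01$ by at most one. Thus the numbers of upcrossings of two levels differ by at most the number of observations between the levels, an inequality also used by Sebasti\~ao {\it et al.} (2013). Fix $c\in(0,1)$ and let $\xi_n,\xi_n'$ be the vectors $\bS_n([0,c])$ for $\bu$ and $\bv$. Then
$$E|\xi_n-\xi_n'|_1\le(c+1/n)D_n.$$
If $\mathbf0\notin A$, then $\lim_nP(\xi_n\in A)=c\Lambda(A)+O(c^2)$, and similarly for $\xi_n'$. Moreover $|P(\xi_n\in A)-P(\xi_n'\in A)|\le E|\xi_n-\xi_n'|_1$. Let $n\to\infty$, divide by $c$ and let $c\to0$ to get the first claim.

For $d=1$ and $r\in\N$,
$$|\xi_n-\xi_n'|=\sum_{k\le r}|\ind\{\xi_n\ge k\}-\ind\{\xi_n'\ge k\}|+|(\xi_n-r)^+-(\xi_n'-r)^+|.$$
Here $E(\xi_n-r)^+=E\xi_n-\sum_{k\le r}P(\xi_n\ge k)$ and $E\xi_n\to c\nu$. The same passages to the limit give
$$\liminf D_n\ge\nu\sum_{k\le r}|p(k)-p'(k)|+\nu|\bar p(r)-\bar p'(r)|.$$
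Finally let $r\to\infty$.
\end{proof}

\section{Lower bounds for the number of exceedances}

By Lemma \ref{dist}, the $n$-th levels of two sequences with different limits enclose probability of order at least $1/n$. We show that the enclosed intervals for $n$ and $n'$ are disjoint, so that their probabilities can be added.

\begin{lema}\label{window}
Let $\bu^1,\ldots,\bu^q$ attain, with rate $\eps$, $\bnu$-limits having the same marginal intensities $\alpha_1,\ldots,\alpha_d$. Put $\alpha_*=\min_j\alpha_j$, $a_{n,j}=\min_iu^i_{n,j}$, $b_{n,j}=\max_iu^i_{n,j}$ and
$$D=\liminf_{n\to\infty}n\sum_{j=1}^dP(a_{n,j}<X_{1,j}\le b_{n,j}).$$
Then $\kappa(\bu^i)\ge\alpha_*D/2$ for every $i$.
\end{lema}

\begin{proof}
Take $C>2/\alpha_*$. Lemma \ref{max}(ii) and the definition of the rate give $P(M_{n,j}\le a_{n',j})>P(M_{n,j}\le b_{n,j})$ for large $n$. Hence $b_{n,j}<a_{n',j}$. With $m_k$ as in Lemma \ref{sum}, the intervals $(a_{m_k,j},b_{m_k,j}]$, $k\ge1$, are therefore disjoint and lie above $u^i_{n,j}$. If $0<D_0<D$, then for large $n$
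$$\sum_{j=1}^dP(X_{1,j}>u^i_{n,j})\ge D_0\sum_{k\ge1}\frac1{m_k}.$$
By Lemma \ref{sum}, $R<\infty$ and $\kappa(\bu^i)\ge D_0/C$. Let $D_0\uparrow D$ and $C\downarrow2/\alpha_*$.
\end{proof}

\begin{prop}\label{unique}
Let $\bu$ and $\bv$ attain $\bnu$-limits $\Lambda$ and $\Lambda'$, both with rate $\eps$. If $\kappa(\bu)=0$, in particular if $R=\infty$, then $\Lambda=\Lambda'$.
\end{prop}

\begin{proof}
If the marginal intensities agree, the result follows from Lemmas \ref{dist} and \ref{window}. Suppose that in some margin they are $\alpha\ne\alpha'$, and work in that margin. We prove that $\kappa(\bu)$ and $\kappa(\bv)$ are both positive. This assertion is symmetric, so we may assume $\alpha<\alpha'$.

Fix $0<\gamma_0<\alpha/\alpha'<\gamma_1<1$. By Lemma \ref{max}(i), $P(M_m\le u_{[\gamma m]})\to e^{-\alpha/\gamma}$ for $\gamma>0$. Hence $u_{[\gamma_0m]}<v_m<u_{[\gamma_1m]}$ for large $m$, and there is $n=n(m)$ with
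$$[\gamma_0m]\le n<[\gamma_1m],\qquad u_n\le v_m<u_{n+1}.$$
We claim that, if $C$ is large enough, then $u_{n+1}\le v_{m'}$ for all large $m$.

Let $I=(v_m,v_{m'}]$. Lemma \ref{max}(ii), applied to $\bv$, gives
\begin{equation}\label{Ilow}
P(M_m\in I)\ge e^{-\alpha'}(C\alpha'-2-o(1))\,\eps(m).
\end{equation}
Suppose that $u_{n+1}>v_{m'}$, so that $I\subset(u_n,u_{n+1}]$. The set $\{1,\ldots,m\}$ is a union of $b=\lceil2/\gamma_0\rceil$ possibly overlapping blocks of length $n$, and $M_m$ is the maximum over one of them. Therefore
\begin{align*}
P(M_m\in I)&\le bP(u_n<M_n\le u_{n+1})\\
&\le b\{P(M_{n+1}\le u_{n+1})+U(u_{n+1})-P(M_n\le u_n)\}\\
&\le b\{3\eps(n)+2\nu/n\}\le B\eps(m).
\end{align*}
The last step uses $1/n\le\eps(n)/\eps(1)$ and (\ref{reg}), and $B$ does not depend on $C$. For large $C$ this contradicts (\ref{Ilow}), which proves the claim.

An upcrossing of $u_{n+1}$ that is not an upcrossing of $v_m$ starts in $(v_m,u_{n+1}]$. Since $n+1\le\gamma_1m$, the claim gives
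$$P(v_m<X_1\le v_{m'})\ge U(u_{n+1})-U(v_m)\ge\Big(\frac1{\gamma_1}-1-o(1)\Big)\frac{\nu}{m}.$$
Add these inequalities along $m,m',m'',\ldots$. By Lemma \ref{sum}, $R<\infty$ and $P(X_1>v_m)\ge cR(m)$ for some $c>0$ and all large $m$.

Finally take an integer $k>\alpha'/\alpha$. By Lemma \ref{max}(i), $u_m<v_{km}$ for large $m$. Hence $P(X_1>u_m)\ge cR(km)\ge cR(m)/k$.
\end{proof}

\begin{coro}\label{bounded}
If $\bu$ attains a $\bnu$-limit and $\liminf_n n\sum_jP(X_{1,j}>u_{n,j})<\infty$, then $\bX$ has no other $\bnu$-limit.
\end{coro}

\begin{proof}
For any positive sequence $e_n\to0$, the function
\begin{equation}\label{major}
\eps(t)=\sup_{n\ge1}e_n\min\{1,\sqrt{n/t}\}
\end{equation}
is a rate with $\eps(n)\ge e_n$. So $\bu$ and any other sequence attaining a $\bnu$-limit have a common rate. Since $nR(n)\to\infty$, we have $\kappa(\bu)=0$.
\end{proof}

The hypothesis on the exceedances holds automatically for $m$-dependent sequences, because then $P(M_{n,j}\le u_{n,j})\le F_j(u_{n,j})^{n/(m+1)}$. It also holds if each margin has a positive extremal index $\theta_j$, as one sees by comparison with levels having mean number of exceedances $\tau>\alpha_j/\theta_j$.

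We turn to $0<\kappa(\bu)<\infty$. For a finite set of rank distributions, let $\len$ be the minimum of $\sum_i\rho(p^i,p^{i+1})$ over its orderings $p^1,p^2,\ldots$. For an arbitrary set $K$, let $\len(K)$ be the supremum over its finite subsets.

\begin{prop}\label{size}
Let $\bu$ attain a $\bnu$-limit with rate $\eps$ and marginal intensities $\alpha_1,\ldots,\alpha_d$. Let $K$ be the set of $\bnu$-limits that have these marginal intensities and are attained with rate $\eps$.
\begin{enumerate}
\item[\bf(i)] If $K$ contains $q$ elements at mutual $\|\cdot\|$-distance at least $\delta>0$, then
$$q\le\Big(1+\frac{2\kappa(\bu)}{\alpha_*\delta}\Big)^d.$$
\item[\bf(ii)] If $d=1$, $\eta=\alpha/\nu$, and limits are identified with their rank distributions, then
$$\kappa(\bu)\ge\eta\nu^2\len(K).$$
\end{enumerate}
\end{prop}

\begin{proof}
Take levels $\bu^1,\ldots,\bu^q$ attaining given elements of $K$ with rate $\eps$, and apply Lemma \ref{window} to these together with $\bu$. The $q$ points $(nF_j(u^i_{n,j}))_{j\le d}$ lie in a box whose sides $w_{n,j}$ satisfy
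$$\liminf_n\sum_jw_{n,j}\le2\kappa(\bu)/\alpha_*.$$

{\bf(i)} Let $0<\delta_0<\delta$. By Lemma \ref{dist}, for large $n$ the points are at mutual $\ell^1$-distance at least $\delta_0$. Cut the box into cells with sides shorter than $\delta_0/d$. Each cell contains at most one point, so
$$q\le\prod_{j=1}^d\Big(1+\frac{dw_{n,j}}{\delta_0}\Big)\le\Big(1+\frac1{\delta_0}\sum_{j=1}^dw_{n,j}\Big)^d.$$
Take the lower limit and let $\delta_0\uparrow\delta$.

{\bf(ii)} For each $n$, arrange the $q$ levels in increasing order and apply Lemma \ref{dist} to consecutive ones. As there are finitely many pairs, this gives $\liminf w_{n,1}\ge2\nu\len(\{p^1,\ldots,p^q\})$. Multiply by $\alpha/2=\eta\nu/2$ and take the supremum over finite subsets of $K$.
\end{proof}

\section{A sequence with all admissible limits}

We first explain how prescribed numbers of upcrossings are turned into a stationary sequence.

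A {\it profile} of height $h\in\N_0$ is a right-continuous step function $N:[0,\infty)\to\N_0$, with finitely many jumps, that is positive exactly on $[0,h)$. List the connected components of all the sets $\{N\ge r\}$, $r\ge1$, with multiplicity, as $[a_1,b_1),[a_2,b_2),\ldots$, in such a way that $[a_1,b_1)=[0,h)$ and $b_1\ge b_2\ge\cdots$. The {\it path} of $N$ is the finite sequence $a_1,b_1,a_2,b_2,\ldots$. Since $a_{i+1}<b_i$, its only upward steps go from $a_i$ to $b_i$. It has the following properties.
\begin{enumerate}
\item[(P1)] It upcrosses each $x\ge0$ exactly $N(x)$ times.
\item[(P2)] It takes each value $x>0$ exactly $|N(x)-N(x-)|$ times.
\item[(P3)] Its maximum from any position onwards is attained at that position or the next.
\end{enumerate}
Profiles $N_1,\ldots,N_d$, with heights $h_j$ not all zero, define a {\it cycle}: the $d$ paths are run simultaneously, the shorter ones being completed with zeros. A cycle starts at $\mathbf0$, and its length $L$ is at most twice its number of positive entries.

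Fix a rate $\eps$ with $R<\infty$ and a constant $\beta>0$. Starting from $t_1>0$, put
$$t_{k+1}=t_k(1+\sigma_k),\qquad\sigma_k=2\eps(\beta t_k)/\beta.$$
Then $t_k\to\infty$, $\sigma_k\to0$ and $t_k\sigma_k\to\infty$. By (\ref{reg}), the integral of $\beta/(2s^2\eps(\beta s))$ over $[t_k,t_{k+1}]$ is asymptotic to $1/t_k$. Hence
\begin{equation}\label{Bk}
B_k:=\sum_{l\ge k}\frac1{t_l}\sim\frac{\beta^2}{2}R(\beta t_k).
\end{equation}

We call $[k-1,k)$ the $k$-th {\it band}. Let $Q$ be a measure on a countable set of cycles, and put
$$c_k=t_k\max_j\int\sum_{k-1<x\le k}|N_j(x)-N_j(x-)|\,dQ.$$
We shall always arrange that
\begin{equation}\label{Q}
Q(h_j\ge k)=\frac1{t_k}\quad\text{for all }j,k,\qquad\sum_k\frac{c_k}{t_k}<\infty,\qquad c_k=o(t_k\sigma_k).
\end{equation}
Now $\int L\,dQ\le2d\sum_kc_k/t_k$. After discarding finitely many initial bands and renumbering the rest, we may assume that $\int L\,dQ<1$. Give mass $1-\int L\,dQ$ to the trivial cycle, which consists of the single point $\mathbf0$. If $1/\mu$ is the resulting total mass, then $\mu Q$ is a distribution on cycles with mean length $\mu$.

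Let $\bX$ be the stationary concatenation of independent cycles with this distribution. The current cycle and the position in it form a stationary, irreducible, aperiodic Markov chain with countably many states. Such a chain is strongly mixing (Bradley (2005), Theorem 3.2), and hence so is $\bX$. The probability that a given cycle starts at a given time is its $Q$-mass. So (P1) and (P2) give
\begin{equation}\label{UF}
U_j(x)=\int N_j(x)\,dQ\quad(x\ge0),\qquad P(k-1<X_{1,j}\le k)\le\frac{c_k}{t_k}.
\end{equation}

The next lemma shows that the $c_k$ may tend to infinity at an arbitrarily small cost.

\begin{lema}\label{slow}
If $\tilde\omega_k\to\infty$, there are $\gamma_k\uparrow\infty$ such that $\gamma_k=o(t_k\sigma_k)$ and $\sum_{l\ge k}\gamma_l/t_l\le\tilde\omega_kB_k$ for large $k$.
\end{lema}

\begin{proof}
Choose $k_1<k_2<\cdots$ so that $B_{k_{r+1}}\le B_{k_r}/2$ and $\min\{\tilde\omega_k,\sqrt{t_k\sigma_k}\}\ge r+2$ for all $k\ge k_r$. Let $\gamma_k=\#\{r:k_r\le k\}$. Then
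$\sum_{l\ge k}\gamma_l/t_l=\sum_rB_{\max\{k,k_r\}}\le(\gamma_k+2)B_k$.
\end{proof}

The limit theory is the usual one for regenerative sequences (Rootz\'en (1988)).

\begin{lema}\label{regen}
Let $u_{n,j}\to\infty$ for every $j$. The following statements hold, also along subsequences.
\begin{enumerate}
\item[\bf(i)] For nonempty $J\subset\{1,\ldots,d\}$,
$$P(M_{n,j}\le u_{n,j},\ j\in J)=\exp\{-nQ(h_j>u_{n,j}\text{ for some }j\in J)\}+o(1).$$
\item[\bf(ii)] If $nQ((N_j(u_{n,j}))_{j\le d}\in\cdot)\to\Lambda$ in total variation on $\N_0^d\setminus\{\mathbf0\}$, then $\bS_n$ converges to the compound Poisson process given by $\Lambda$.
\end{enumerate}
\end{lema}

\begin{proof}
By stationarity, the cycles in progress at times $1$ and $n$ contain no exceedance with probability tending to one. By the strong law of large numbers, the $i$-th complete cycle lies within $o(n)$ of the time $i\mu$, uniformly in $i\le n$. In particular the number of complete cycles up to time $n$ is asymptotic to $n/\mu$. The cycles are independent with distribution $\mu Q$, which gives (i). For (ii), place the upcrossings of the $i$-th cycle at $i\mu/n$. This moves the points by $o(1)$, and the Poisson limit theorem for independent rare marks applies.
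\end{proof}

\begin{lema}\label{accuracy}
Assume (\ref{Q}), and fix a margin and $\alpha>0$. There are bands $k(n)$, with $t_{k(n)}\sim n/\alpha$, such that uniformly for $x$ in band $k(n)$
$$|e^\alpha P(M_n\le x)-1|=O(\eps(n)).$$
If $d=1$, $\beta=\alpha$ and the mean length of the cycles of height $k$ is $o(t_k)$, then the bound $O(\eps(n))$ can be replaced by the upper bound $(1+o(1))\eps(n)$.
\end{lema}

\begin{proof}
Let $k$ be the least integer with $P(M_n\le k)\ge e^{-\alpha}$. Lemma \ref{regen}(i) and $t_{k+1}\sim t_k$ give $t_k\sim n/\alpha$. Thus $\sigma_k=O(\eps(n))$ and
$$nQ(h=k)=n\sigma_k/t_{k+1}\sim\alpha\sigma_k.$$
By (P3), a positive value of $M_n$ equals $X_1$, or $X_2$, or the height of a cycle starting in $\{1,\ldots,n\}$. Heights are integers. By (\ref{Q}) and (\ref{UF}), the distribution function of $M_n$ therefore varies by $o(\eps(n))$ on each of the bands $k$ and $k+1$, and
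$$P(M_n=k)\le nQ(h=k)+2c_k/t_k=O(\eps(n)).$$
This proves the first statement, with $k(n)=k$.

For the second, let $G_n(m)$ be the probability that, in a sequence of independent cycles, all those completed within $m$ steps have height at most $k$. By the law of large numbers and monotonicity in $m$, we have $G_n(m)=e^{-\alpha m/n}+o(1)$ uniformly in $0\le m\le n$. Extend $\bX$ to all integer times. Given that a specified cycle starts at time $i$, the cycles before it and those after it form two independent i.i.d. sequences. Therefore
\begin{align*}
P(M_n=k)&\le\frac{2c_k}{t_k}+\sum_{i=1}^n\int_{\{h=k\}}G_n(i-1)\,G_n((n-i+1-L)^+)\,dQ\\
&\le o(\eps(n))+n\int_{\{h=k\}}\big(e^{-\alpha(1-L/n)^+}+o(1)\big)\,dQ.
\end{align*}
Conditionally on $h=k$, Markov's inequality gives $L/n\to0$ in probability. Also $\alpha\sigma_k\sim2\eps(n)$. It follows that
$$P(M_n\le k)-P(M_n\le k-1)\le(2e^{-\alpha}+o(1))\,\eps(n).$$
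The number $e^{-\alpha}$ lies between these two probabilities, so it is within $(e^{-\alpha}+o(1))\eps(n)$ of one of them. Take $k(n)=k+1$ or $k(n)=k$ accordingly.
\end{proof}

Let $\mathbf W$ be a nonnegative random vector with $EW_j=1$ for every $j$. Let $\mathcal A(\bnu)$ be the set of finite measures $\Lambda$ on $\N_0^d\setminus\{\mathbf0\}$ that have positive marginal intensities $\alpha_j$ and satisfy (\ref{fatou}) and
\begin{equation}\label{copula}
\Lambda(y_j>0\text{ for some }j\in J)=E\max_{j\in J}\alpha_jW_j,\qquad\emptyset\ne J\subset\{1,\ldots,d\}.
\end{equation}
Condition (\ref{fatou}) is always necessary. Condition (\ref{copula}) is necessary when the maxima have the limiting dependence function $E\max_jx_jW_j$, the spectral form of de Haan (1984), and it is void for $d=1$.

\begin{prop}\label{universal}
Let $\mathbf W$ be as above, let $\eps$ be a rate with $R<\infty$, and let $\omega_n\to\infty$. There is a strongly mixing stationary sequence whose set of $\bnu$-limits is exactly $\mathcal A(\bnu)$, for every $\bnu\in(0,\infty)^d$. Each limit is attained with rate $C\eps$, for some $C$ depending on the limit, by levels with
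$$\sum_{j=1}^dP(X_{1,j}>u_{n,j})=O(\omega_nR(n)).$$
\end{prop}

\begin{proof}
For $s>0$ and $\ba\in(0,\infty)^d$ put
$$J(s,\ba)=\{j:s\le a_jW_j\},\qquad w_J(\ba)=\int_0^\infty P(J(s,\ba)=J)\,ds\quad(J\ne\emptyset).$$
Since $EW_j=1$,
\begin{equation}\label{cont}
\int_0^\infty P(J(s,\ba)\ne J(s,\mathbf b))\,ds\le|\ba-\mathbf b|_1.
\end{equation}
Let $E_J$ be the set of $\by\in\N_0^d$ whose positive coordinates are exactly those in $J$, and write $\bal=(\alpha_1,\ldots,\alpha_d)$. By inclusion and exclusion, (\ref{copula}) means that $\Lambda(E_J)=w_J(\bal)$ for all nonempty $J$.

\smallskip
{\it The sequence.} A {\it type} consists of a vector $\ba$ with positive rational coordinates and, for each nonempty $J$, a finitely supported distribution $q_J$ on $E_J$ with rational masses. Enumerate the types as $(\ba^i,(q_J^i)_J)$, $i\ge1$. Take vectors $\mathbf Y^{i,J}$ with distributions $q^i_J$, independent of each other and of $\mathbf W$, and set $\mathbf Y^{i,\emptyset}=\mathbf0$.

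Divide band $k$ into $r_k$ equal half-open {\it slots}, where $r_k\uparrow\infty$ is chosen below. For $z>0$, define on slot $i$ of band $k$
\begin{equation}\label{prof}
N_j=Y_j^{i,J},\qquad\text{where }J=J(a^i_jt_k/z,\ \ba^i).
\end{equation}
This is positive exactly when $t_k\le zW_j$. So $N_j$ is a profile, of height $h_j=\#\{k:t_k\le zW_j\}$. Let $Q$ be the image of $z^{-2}dz\otimes P$ on the countably many nontrivial cycles so obtained. Then $Q(h_j\ge k)=1/t_k$. For $x$ in slot $i$ of band $k$, the substitution $s=a_j^it_k/z$ gives
\begin{equation}\label{mean}
\int N_j(x)\,dQ=\frac{\lambda^i_j}{t_k},\qquad\lambda^i_j=\frac1{a^i_j}\sum_{J\ne\emptyset}w_J(\ba^i)\int y_j\,dq^i_J.
\end{equation}
Bounding each jump by the sum of the two adjacent values, we get $c_k\le3\max_j\sum_{i\le r_k}\lambda_j^i$. Take $\beta=1$ and $\tilde\omega_k=\inf\{\omega_n:n\ge\sqrt{t_k}\}$. Let $r_k$ grow so slowly that $c_k\le\gamma_k$ for large $k$, with $\gamma_k$ from Lemma \ref{slow}. Then (\ref{Q}) holds, and $\bX$ is defined.

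\smallskip
{\it Every $\bnu$-limit belongs to $\mathcal A(\bnu)$.} Normalized levels tend to infinity. Let $u_{n,j}$ lie in band $k_j$. By Lemma \ref{regen}(i), $n/t_{k_j}\to\alpha_j$. Moreover
$$nQ(h_j\ge k_j\text{ for some }j\in J)=E\max_{j\in J}\frac{nW_j}{t_{k_j}},$$
so the same lemma yields (\ref{copula}).

\smallskip
{\it Every $\Lambda\in\mathcal A(\bnu)$ is attained.} We first find a sequence of types along which
\begin{equation}\label{types}
\ba^i\to\bal,\qquad\Big\|\sum_Jw_J(\bal)q_J^i-\Lambda\Big\|\to0,\qquad\lambda_j^i\to\frac{\nu_j}{\alpha_j}.
\end{equation}
For each $j$ choose $J_j\ni j$ with $w_{J_j}(\bal)>0$. Let $\Lambda_m$ be the restriction of $\Lambda$ to $\{0,\ldots,m\}^d$, with one atom added for each $j$. This atom has mass $(\nu_j-\int y_j\,d\Lambda)/m$. It sits at the point of $E_{J_j}$ whose $j$-th coordinate is $m$ and whose other positive coordinates are $1$. Then $\|\Lambda_m-\Lambda\|\to0$ and $\int y_j\,d\Lambda_m\to\nu_j$.

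Take $q_J=\Lambda_m(\cdot\cap E_J)/\Lambda_m(E_J)$ if $w_J(\bal)>0$, and a fixed point mass on $E_J$ otherwise. With $\ba=\bal$, the relations (\ref{types}) hold as $m\to\infty$. For each $m$ the supports are finite, and $w_J$ is continuous by (\ref{cont}). So sufficiently close rational approximations are types satisfying (\ref{types}).

Now choose bands $k_j=k_j(n)$ by Lemma \ref{accuracy}, with $t_{k_j}\sim n/\alpha_j$. Let $i=i(n)$ run through our sequence of types slowly enough that $i(n)\le\min_jr_{k_j(n)}$ for large $n$. Put $u_{n,j}$ in slot $i(n)$ of band $k_j$. By (\ref{UF}), (\ref{mean}) and (\ref{types}), these levels are $\bnu$-normalized.

The substitution $s=n/z$ turns $nz^{-2}dz$ into $ds$. The set $J$ that defines $N_j(u_{n,j})$ in (\ref{prof}) becomes $J(s,\mathbf b^j)$, where
$$\mathbf b^j=\frac{n}{a^i_jt_{k_j}}\,\ba^i\to\bal.$$
By (\ref{cont}), outside a set whose $ds\otimes P$-measure tends to zero, all these $d$ sets equal $J(s,\bal)$. Then $(N_j(u_{n,j}))_{j\le d}=\mathbf Y^{i,J(s,\bal)}$. Away from $\mathbf0$, the latter vector has image measure $\sum_Jw_J(\bal)q^i_J$. By (\ref{types}) and Lemma \ref{regen}(ii), $\bu$ attains $\Lambda$.

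The rate follows from Lemma \ref{accuracy}. Finally $n\ge\sqrt{t_{k_j}}$ for large $n$, so (\ref{UF}), Lemma \ref{slow} and (\ref{Bk}) give
$$P(X_{1,j}>u_{n,j})\le\sum_{l\ge k_j}\frac{c_l}{t_l}\le\tilde\omega_{k_j}B_{k_j}=O(\omega_nR(n)).\qedhere$$
\end{proof}

For $d=1$, the ratio $\alpha/\nu$ for this one sequence takes every value in $(0,1]$, according to the normalized levels used. We also obtain the sharpness of the two simple criteria for uniqueness.

\begin{coro}
Fix $d\ge1$ and $\bnu\in(0,\infty)^d$.
\begin{enumerate}
\item[\bf(i)] Given any $\tau_n\to\infty$, there is a strongly mixing sequence for which every element of $\mathcal A(\bnu)$ is attained by levels with $n\sum_jP(X_{1,j}>u_{n,j})=O(\tau_n)$.
\item[\bf(ii)] Let $\eps$ be a rate. There is a sequence with two different $\bnu$-limits, both attained with rate a constant multiple of $\eps$, if and only if
$$\int_1^\infty\frac{ds}{s^2\eps(s)}<\infty.$$
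\end{enumerate}
\end{coro}

\begin{proof}
{\bf(i)} We may assume $\tau_n\ge1$. Define $\eps$ by (\ref{major}) with $e_n=\tau_n^{-1/2}$. Since $\sqrt t\,\eps(t)$ is nondecreasing, $R(n)\le2/(n\eps(n))\le2\sqrt{\tau_n}/n$. Apply Proposition \ref{universal} with $\omega_n=\sqrt{\tau_n}$.

{\bf(ii)} Combine Propositions \ref{unique} and \ref{universal}.
\end{proof}

\section{The exact constant for a fixed upcrossings index}

In this section $d=1$. As in Viseu {\it et al.} (2010), $\bX$ has upcrossings index $\eta$ if, for each $\nu>0$, there are levels with $nU(u_n)\to\nu$, and $P(S_n([0,1])=0)\to e^{-\eta\nu}$ for all such levels. We show that even this strong requirement leaves the multiplicities undetermined, and that Proposition \ref{size}(ii) is sharp for every closed set of limits.

Let $\mathcal P_\eta$ be the set of distributions on $\N\cup\{\infty\}$ with $\eta=p(1)\ge p(2)\ge\cdots$, where $p(\infty)$ is not constrained by the ordering. It contains the rank distribution of every $\nu$-limit with intensity $\eta\nu$. We give it the topology of pointwise convergence on $\N$, in which it is compact.

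\begin{prop}\label{exact}
Let $\nu>0$ and $0<\eta\le1$, let $\eps$ be a rate with $R<\infty$, and let $K\subset\mathcal P_\eta$ be nonempty and closed. There is a strongly mixing stationary sequence, with upcrossings index $\eta$, whose $\nu$-limits are exactly those with rank distribution in $K$. Each of them is attained with rate $\eps$ by levels satisfying
$$\frac{P(X_1>u_n)}{R(n)}\longrightarrow\eta\nu^2\len(K)\in[0,\infty].$$
\end{prop}

\begin{proof}
For $p\in\mathcal P_\eta$ and $r\in\N$, define a nonincreasing distribution on $\{1,\ldots,r\}$ by
$$T_rp(y)=p(y)+\bar p(r)/r,\qquad y\le r,$$
and put $T_rp(y)=0$ for $y>r$. Since $p(y)\le1/y$,
\begin{equation}\label{Tr}
|T_rp(y)-p(y)|\le1/r,\qquad y\in\N.
\end{equation}
Also $\sum_y|T_rp(y)-T_rp'(y)|\le2\rho(p,p')$ and $|T_rp(1)-T_rp'(1)|\le\rho(p,p')/r$.

We use the quantile coupling. With a single variable $V$ uniform on $(0,1)$, let
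$$Y_{r,p}=\#\{y:V<T_rp(y)/T_rp(1)\}.$$
Then $Y_{r,p}\ge1$, $P(Y_{r,p}\ge y)=T_rp(y)/T_rp(1)$ and $EY_{r,p}=1/T_rp(1)\le1/\eta$. Furthermore
\begin{equation}\label{couple}
E|Y_{r,p}-Y_{r,p'}|=\sum_y\Big|\frac{T_rp(y)}{T_rp(1)}-\frac{T_rp'(y)}{T_rp'(1)}\Big|\le\Big(\frac2\eta+\frac1{r\eta^2}\Big)\rho(p,p').
\end{equation}

{\it The sequence.} Take $\beta=\alpha=\eta\nu$ in Section 4. Let $p^1,p^2,\ldots$ be dense in $K$, repetitions being allowed. For each $r$ fix an ordering of $p^1,\ldots,p^r$ of minimal length $\ell_r$, so that $\ell_r\le\min\{r,\len(K)\}$.

Divide band $k$ into $r=r_k$ slots. Label them with $p^1,\ldots,p^r$, in the fixed order if $k$ is even and in the reverse order if $k$ is odd. Let $Y(x)=Y_{r_k,p}$ on the slot of band $k$ labelled $p$. If $r_{k+1}=r_k$, the two slots meeting at $k$ have the same label, so $Y$ has no jump there. Let $N=Y\ind_{[0,h)}$, where $Q$ is induced by the product of the law of $V$ and the measure on heights with $Q(h\ge k)=1/t_k$.

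A jump of $N$ in $(k-1,k]$ is either a jump of $Y$ or the final jump at $h=k$. Since $Q(h=k)\le\sigma_k/t_k$, (\ref{couple}) gives
\begin{equation}\label{ck}
c_k\le\Big(\frac2\eta+\frac1{r_k\eta^2}\Big)\ell_{r_k}+\frac2\eta\ind\{r_{k+1}\ne r_k\}+\frac{\sigma_k}\eta=O(r_k).
\end{equation}
By Lemma \ref{slow}, we can let $r_k\uparrow\infty$ so slowly that $r_k=o(t_k\sigma_k)$, that $\sum_kr_k/t_k<\infty$, and that $t_k$ at least doubles between successive changes of $r_k$. Then (\ref{Q}) holds. The mean length of the cycles of height $k$ is $O(\sum_{l\le k}r_l)$, which is $o(t_k)$ by Kronecker's lemma. So the second part of Lemma \ref{accuracy} applies.

\smallskip
{\it The index and the limits.} For $x$ in band $k$, (\ref{UF}) and (\ref{Tr}) give $t_kU(x)\to1/\eta$ uniformly as $k\to\infty$. The function $U$ vanishes for $x<0$ and is bounded away from zero on bounded subsets of $[0,\infty)$. Hence, for any $\nu_0>0$, we have $nU(u_n)\to\nu_0$ exactly when $u_n$ eventually lies in bands $k$ with $n/t_k\to\eta\nu_0$. Such levels exist because $t_{k+1}\sim t_k$. By Lemma \ref{regen}(i), the upcrossings index is $\eta$.

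Let $\bu$ be $\nu$-normalized, and let $p_n\in K$ be the label of the slot containing $u_n$. Then
$$nQ(N(u_n)\ge y)=\nu p_n(y)+o(1),\qquad y\in\N.$$
Suppose that $p_n\to p$ along a subsequence. By Scheff\'e's lemma and Lemma \ref{regen}(ii), $S_n$ converges along it to the process with rank distribution $p$. Since $K$ is compact, every $\nu$-limit has its rank distribution in $K$.

Conversely, let $p\in K$. Choose the bands $k=k(n)$ by Lemma \ref{accuracy}, and in them choose slots whose labels tend to $p$. The resulting levels attain $p$ with rate $\eps$.

\smallskip
{\it The exceedances.} Proposition \ref{size}(ii) shows that $\liminf P(X_1>u_n)/R(n)\ge\eta\nu^2\len(K)$. If $\len(K)=\infty$, the proof is complete. Otherwise (\ref{UF}), (\ref{ck}) and the doubling condition give
$$P(X_1>u_n)\le\sum_{l\ge k}\frac{c_l}{t_l}\le\Big(\frac2\eta\len(K)+o(1)\Big)B_k+\frac4{\eta t_k}.$$
By (\ref{Bk}), $B_k\sim\eta^2\nu^2R(n)/2$, while $1/t_k=O(1/n)=o(R(n))$. This is the matching upper bound.
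\end{proof}

\begin{coro}
For every $d$ and every rate with $R<\infty$, the exponent $d$ in Proposition \ref{size}(i) cannot be lowered.
\end{coro}

\begin{proof}
Let $K$ be a nondegenerate line segment in $\mathcal P_{1/2}$. Take as margins $d$ independent copies of the sequence in Proposition \ref{exact}. The vector sequence is strongly mixing. Any $d$ elements of $K$, one on each coordinate axis, form a limit attained with rate $\eps$ and with $\kappa(\bu)<\infty$. Among these limits there are at least $c\delta^{-d}$ at mutual distance at least $\delta$, for some $c>0$ and all small $\delta$.
\end{proof}

We have not determined the best constants for $d\ge2$, or for sets of limits with different intensities.

\section{Examples}

\begin{ex}
Dependence on the levels occurs in a simple model with a continuous marginal distribution. Let $\{Z_n\}$ be the stationary Markov chain on $\N_0$ which moves from $z\ge1$ to $z-1$, and from $0$ to an independent height $H$ with
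$$P(H\ge k)=(k+1)^{-a},\qquad a>1.$$
Put $X_n=Z_n+\zeta_n$, where the $\zeta_n$ are uniform on $[0,2]$ and independent of each other and of the chain. This sequence is strongly mixing. It regenerates at the visits of $Z$ to $0$, with mean cycle length $\mu=1+EH$, so the proof of Lemma \ref{regen} applies to it.

Fix $x\in[0,1)$ and consider the level $u=k+1+x$, with $k\in\N$. A cycle with $H\ge k+2$ upcrosses $u$ at its first step. It does so once more exactly when it is at or below $u$ in state $k+1$ and above $u$ in state $k$. This has probability
$$b(x)=\frac x2\cdot\frac{1-x}2.$$
Cycles with $H<k$ do not upcross $u$. Those with $H\in\{k,k+1\}$ do so at most once and have relative frequency $O(1/k)$. Hence the levels $u_n=k_n+1+x$ are $\nu$-normalized when $k_n^a\sim n(1+b(x))/(\mu\nu)$, and the limit has
$$\frac\alpha\nu=\frac1{1+b(x)},\qquad\Pi(1)=1-b(x),\qquad\Pi(2)=b(x).$$
Thus $\alpha/\nu$ takes every value in $[16/17,1]$, according to the fractional part of the levels.

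This model lies in the middle regime. The maximum of $Z_1,\ldots,Z_n$ is $Z_1$ or a jump height, and it differs from $M_n$ by at most $2$. For $k$ of order $n^{1/a}$ it follows that
$$P(k<M_n\le k+1)=O(nk^{-a-1}+k^{-a})=O(n^{-1/a}).$$
Taking $k_n$ minimal with $P(M_n\le k_n+1+x)\ge e^{-\alpha}$, each limit is attained with a rate $\eps(t)=Ct^{-1/a}$. Both $R(n)$ and $P(X_1>u_n)$ are then of order $n^{1/a-1}$, so $0<\kappa(\bu)<\infty$.
\end{ex}

\begin{ex}
Let $d=1$ and $\eta=1/2$. Suppose that at one sequence of $\nu$-normalized levels every limiting cluster has two upcrossings, while at another it has one or three with equal probabilities. The rank distributions are $(\frac12,\frac12,0,\ldots)$ and $(\frac12,\frac14,\frac14,0,\ldots)$, and their distance $\rho$ is $1/4$.

Let both limits be attained with rate $\eps(t)=t^{-b}$, where $0<b<1$. Then $R(n)=n^{b-1}/(1-b)$, and Proposition \ref{size}(ii) gives
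$$nP(X_1>u_n)\ge(1-o(1))\,\frac{\nu^2n^b}{8(1-b)}.$$
By Proposition \ref{exact}, a strongly mixing sequence with exactly these two $\nu$-limits achieves asymptotic equality. For $b=1$, Proposition \ref{unique} shows that the two limits cannot both be attained with that rate.
\end{ex}

\section*{References}
\begingroup
\setlength{\parindent}{-15pt}\setlength{\leftskip}{15pt}\setlength{\parskip}{2mm}

\hspace*{-15pt}Asmussen, S. (1998). Subexponential asymptotics for stochastic processes: extremal behavior, stationary distributions and first passage probabilities. {\it Ann. Appl. Probab.} {\bf 8}, 354--374.

Borovkov, K. and Novak, S. (2010). On limiting cluster size distributions for processes of exceedances for stationary sequences. arXiv:1004.4955.

Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. {\it Probab. Surveys} {\bf 2}, 107--144.

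de Haan, L. (1984). A spectral representation for max-stable processes. {\it Ann. Probab.} {\bf 12}, 1194--1204.

Doukhan, P., Jakubowski, A. and Lang, G. (2015). Phantom distribution functions for some stationary sequences. arXiv:1509.05449.

Ferreira, H. (2006). The upcrossings index and the extremal index. {\it J. Appl. Probab.} {\bf 43}, 927--937.

Hsing, T., H\"usler, J. and Leadbetter, M.R. (1988). On the exceedance point process for a stationary sequence. {\it Probab. Theory Related Fields} {\bf 78}, 97--112.

Nandagopalan, S. (1990). Multivariate Extremes and Estimation of the Extremal Index. PhD Thesis, University of North Carolina, Chapel Hill.

Rootz\'en, H. (1988). Maxima and exceedances of stationary Markov chains. {\it Adv. Appl. Probab.} {\bf 20}, 371--390.

Sebasti\~ao, J.R., Martins, A.P., Ferreira, H. and Pereira, L. (2013). Estimating the upcrossings index. {\it TEST} {\bf 22}, 549--579. arXiv:1204.1905.

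Smith, R.L. (1988). A counterexample concerning the extremal index. {\it Adv. Appl. Probab.} {\bf 20}, 681--683.

Viseu, C., Pereira, L., Martins, A.P. and Ferreira, H. (2010). On the multivariate upcrossings index. arXiv:1006.1596.

\endgroup
\end{document}
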